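# Sliding BRACE: Adaptive Rank Aggregation with Rate-Optimal Second-Order Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The blockwise rank estimator BRACE attains the information bound for Chatterjee's correlation, but its variance formula requires regularity conditions and is too coarse to determine a block size. We average the estimator over block positions and prove a finite-sample variance formula for every distribution with continuous margins. We then aggregate over block sizes without tuning. An oracle inequality bounds the mean squared error of the aggregate in excess of the information bound. For conditional laws with Hölder exponent $1/4<s\le1$, this excess is $O\{(\log n/n^2)^{4s/(4s+1)}\}$. Local lower bounds show that no estimator improves the power of $n$. For $s<1$, the logarithm is the unavoidable price of not knowing $s$.

## 1 Introduction

Chatterjee's correlation measures how closely a response $Y$ is determined by a predictor $X$ (Dette et al., 2013; Chatterjee, 2021). When $Y$ is continuous, it equals
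$$
\xi=6\int\operatorname{var}\{\mathbb P(Y\le t\mid X)\}\,dF_Y(t),
$$
and it can be estimated by comparing response ranks at neighbouring predictor values. Ngou et al. (2026) proposed BRACE, which makes all such comparisons within disjoint blocks of size $K$. Their main theorem gives asymptotic normality and the variance continuum
$$
n\operatorname{var}(\widehat\xi_{B,K})=\sigma_{\rm eff}^2+\frac{18\nu}{K-1}+o(1), \tag{1}
$$
with $\sigma_{\rm eff}^2$ the efficiency bound and $\nu$ the variance of a canonical pair kernel. The theorem assumes atomless conditional laws and a local regularity condition, which holds for $K=\lceil\log n\rceil$ under Hölder smoothness $s>1/4$. Once $K$ diverges, the remainder in (1) may exceed the replication term, so the formula cannot compare two diverging block sizes. Those authors leave open how to choose $K$ from the data so as to control second-order risk.

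We solve this problem for a sliding version $\widehat\xi_K$ of BRACE. We first obtain the analogue of (1) with an explicit remainder and without either assumption. We then construct a single rank estimator $\widehat\xi_{\rm ad}$ such that, for every distribution with continuous margins,
$$
\left|\mathbb E(\widehat\xi_{\rm ad}-\xi)^2-\frac{\sigma_{\rm eff}^2}{n}\right|
\le C\min_K\left\{b_K^2+\frac{\log n}{nK}\right\}.
$$
Here $b_K$ is the block bias, $K$ ranges over a dyadic grid, and $C$ is universal. Finally, we show that the resulting second-order rates are optimal among all estimators near any positive Lipschitz density.

Three lines of work bear on these results. The first concerns the limit theory of rank statistics. Lin and Han (2022), Kroll (2024) and Chhaibi et al. (2026) treat Chatterjee's estimator under fixed alternatives. Lin and Han (2023) and Azadkia and Dette (2026) use larger neighbourhoods to increase power against local alternatives. Cai et al. (2026) place BRACE in a class of regular comparison graphs and show that regularity removes boundary effects from the null variance and the local power. Our comparison graph is a weighted regular graph.

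The second line concerns second-order risk. Hall and Marron (1990) and Tong et al. (2013) study it for the error variance in nonparametric regression, and Dalalyan et al. (2006) do so for a shift parameter in Gaussian white noise.

The third line concerns adaptive estimation of quadratic functionals. Efromovich and Low (1996) found a logarithmic price for adaptation when the root-$n$ rate is unattainable; see also Liu et al. (2021). We borrow the idea of maximising penalised, downward-biased estimators from Laurent and Massart (2000), later developed by Cai and Low (2006). That argument controls the remainder after the efficient linear term. It does not give the second-order risk, because the Cauchy–Schwarz bound on the covariance of these two terms is too large. Bounding this covariance for a data-driven rank statistic is the main step of our proof.

Besides Ngou et al. (2026), the closest work is on efficient estimation of $\xi$ and related indices. Klein et al. (2025) derived the canonical gradient, Klein and Rochet (2024) averaged lagged rank statistics for a Sobol index, and Dette and Han (2026) obtained efficiency by cross-fitting a preliminary estimator of the conditional distributions. To our knowledge, the existing efficiency results for $\xi$ stop at first order. We determine the optimal order of the next term and attain it adaptively from ranks alone.

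## 2 Sliding-block rank estimation

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be iid with continuous margins. Put $U=F_X(X)$, $V=F_Y(Y)$ and $G_u(t)=\mathbb P(V\le t\mid U=u)$. Integrals over $t$ run over $[0,1]$. Since $\mathbb EG_U(t)=t$,
$$
\xi=1-6\,\mathbb E\int G_U(t)\{1-G_U(t)\}\,dt .
$$

Give each observation an independent fair sign $S_i$. List the positive observations in increasing order of $X$, continue with the negative ones in decreasing order, and join the two ends of the list. This orders the points $S_iU_i$ around the circle $\mathbb R/2\mathbb Z$. The cycle has no boundary, and adjacent positions have nearby values of $U$. Relabel the sample in this order, read indices modulo $n$, and let $R_i$ be the response rank at position $i$.

For $2\le K\le n/4$, average the within-block rank differences over all $n$ blocks of $K$ consecutive positions. A pair at lag $a$ lies in $K-a$ blocks, so the estimator is
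$$
\widehat\xi_K=1-\frac{3}{n(n+1)}\sum_{i=1}^n\sum_{a=1}^{K-1}w_a|R_i-R_{i+a}|,
\qquad w_a=\frac{K-a}{\binom K2}. \tag{2}
$$
The weights sum to one, and
$$
\kappa_K:=\sum_aw_a^2=\frac{2(2K-1)}{3K(K-1)}\le\frac2K .
$$
A binary indexed tree updates the block sum in $O(\log n)$ operations when the block moves one step, so (2) costs $O(n\log n)$. By Jensen's inequality, all upper risk bounds below also hold for the nonrandomised estimators obtained by averaging over the signs.

The advantage of sliding blocks is that deleting an observation has a local effect. For numbers $x_i$ on a cycle of length at least $2K$, put $Q(x)=\sum_i\sum_aw_a(x_i-x_{i+a})^2$, and let $x^{(i)}$ be the cycle with $x_i$ removed. Let $\operatorname{Av}$ denote the average over the $\binom K2$ pairs $a,a'\ge1$ with $a+a'\le K$. Under this average, each of $a$ and $a'$ has distribution $w$. Deleting $x_i$ removes its own comparisons and raises the weight of each such pair $(i-a,i+a')$ by $1/\binom K2$. Hence
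$$
\begin{aligned}
Q(x)-Q(x^{(i)})
&=\operatorname{Av}\{(x_i-x_{i-a})^2+(x_i-x_{i+a'})^2-(x_{i-a}-x_{i+a'})^2\}\\
&=2\operatorname{Av}\{(x_i-x_{i-a})(x_i-x_{i+a'})\}.
\end{aligned} \tag{3}
$$
With disjoint blocks, a deletion would instead move every later block boundary.

## 3 Second-order risk and adaptation

Let $H(v)=\mathbb EG_U(v)^2$. The canonical gradient of $\xi$ (Klein et al., 2025; Ngou et al., 2026) can be written as
$$
\psi(u,v)=2(1-\xi)-6\int\{1(v\le t)-G_u(t)\}^2dt-6\{v-H(v)\}. \tag{4}
$$
Write $\mathbb P_n\psi=n^{-1}\sum_i\psi(U_i,V_i)$ and $\sigma_{\rm eff}^2=\mathbb E\psi(U,V)^2$. The *excess risk* of an estimator $\widetilde\xi$ under a distribution $P$ is
$$
\mathcal E_n(\widetilde\xi,P)=\mathbb E_P\{\widetilde\xi-\xi(P)\}^2-\sigma_{\rm eff}^2(P)/n .
$$

Two quantities govern the excess risk of $\widehat\xi_K$. The first is the replication constant
$$
\nu=4\,\mathbb E\iint\Sigma_U(t,t')^2\,dt\,dt',
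\qquad \Sigma_u(t,t')=G_u(t\wedge t')-G_u(t)G_u(t').
$$
This is the constant in (1), because the canonical part of $|v-v'|$ under $G_u$ is $-2\int\{1(v\le t)-G_u(t)\}\{1(v'\le t)-G_u(t)\}\,dt$. The second is the block bias
$$
b_K=\frac3n\,\mathbb E\sum_i\sum_aw_a\,d_2^2(U_i,U_{i+a}),
\qquad d_2^2(u,u')=\int\{G_u(t)-G_{u'}(t)\}^2dt .
$$
To bound it, extend $u\mapsto G_u$ to an even function of period 2 and set
$$
\omega(h)=\sup_{0\le h'\le h}\frac12\int_{-1}^1d_2^2(u,u+h')\,du .
$$

**Proposition 1 (Block bias).** *For every distribution with continuous margins, $b_K\le27\,\omega(K/n)$, and $\omega(h)\to0$ as $h\to0$.*

The Hölder condition $\sup_t|G_u(t)-G_{u'}(t)|\le\Lambda|u-u'|^s$ used by Ngou et al. (2026) implies $\omega(h)\le\Lambda^2h^{2s}$. The next theorem needs no such condition.

**Theorem 2 (Finite-sample variance continuum).** *There is a universal constant $C$ such that, for every distribution with continuous margins and all $2\le K\le n/4$, we have $|\mathbb E\widehat\xi_K-\xi+b_K|\le C/n$ and*
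$$
\left|n\operatorname{var}(\widehat\xi_K)-\sigma_{\rm eff}^2-9\kappa_K\nu\right|\le C\{b_K+(nK)^{-1/2}\}. \tag{5}
$$
*Consequently,*
$$
\left|\mathcal E_n(\widehat\xi_K,P)-\frac{9\kappa_K\nu}{n}-b_K^2\right|
\le C\sqrt{\frac Kn}\left(\frac1{nK}+b_K^2\right). \tag{6}
$$
*For a fixed distribution and fixed $K$,*
$$
\sqrt n(\widehat\xi_K-\xi+b_K)\Rightarrow N(0,\sigma_{\rm eff}^2+9\kappa_K\nu).
$$
*If instead $K\to\infty$ and $K/n\to0$, the limit is $N(0,\sigma_{\rm eff}^2)$.*

At $K=2$, the limiting variance is $\sigma_{\rm eff}^2+9\nu$, the value found for Chatterjee's estimator by Ngou et al. (2026). For diverging $K=o(n)$, the variance reaches the efficiency bound at every distribution, and $\widehat\xi_K$ is efficient exactly when $\sqrt n\,b_K\to0$. When $\nu>0$, (6) identifies the excess risk with relative error $O(\sqrt{K/n})$.

### 3.1 Data-driven block size

The best $K$ in (6) depends on the unknown bias. Since that bias is downward, a large value of $\widehat\xi_K$ is evidence in favour of $K$, once its noise has been allowed for. For $n\ge16$, let $\mathcal K$ be the set of powers of two in $[2,n/\log^2n]$, and put $\lambda_K=\{\log n/(nK)\}^{1/2}$. Define
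$$
\widehat K=\operatorname*{arg\,max}_{K\in\mathcal K}(\widehat\xi_K-24\lambda_K),
\qquad
\widehat\xi_{\rm ad}=\frac1n\log\sum_{K\in\mathcal K}\exp\{n(\widehat\xi_K-24\lambda_K)\}. \tag{7}
$$
All block sizes use the same signs, and the total cost is $O(n\log^2n)$.

**Theorem 3 (Second-order oracle inequality).** *There is a universal constant $C$ such that, for every distribution $P$ with continuous margins and every $n\ge16$,*
$$
|\mathcal E_n(\widehat\xi_{\rm ad},P)|\le C\min_{K\in\mathcal K}\left\{b_K^2+\frac{\log n}{nK}\right\}. \tag{8}
$$
*The right side also bounds $\mathbb E(\widetilde\xi-\xi-\mathbb P_n\psi)^2$ for both $\widetilde\xi=\widehat\xi_{\rm ad}$ and $\widetilde\xi=\widehat\xi_{\widehat K}$.*

If $r^2$ denotes the minimum in (8), the last assertion alone would give an excess risk of order $r/\sqrt n+r^2$. The first term dominates throughout the efficient regime $r=o(n^{-1/2})$, and (8) removes it. The proof applies (3) inside the smooth maximum in (7). The largest contribution to the covariance with $\mathbb P_n\psi$ is then the same for every $K$, so the data-dependent weights do not affect it.

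### 3.2 Rates for scalar and multivariate predictors

Let $\mathcal P_1(s,\Lambda)$ be the class of distributions with continuous margins and $\omega(h)\le\Lambda^2h^{2s}$ for all $h>0$.

For $X\in[0,1]^d$ with $d\ge2$, order the sample along a Hilbert curve, in the manner of Bartholdi and Platzman (1982), and break ties at random. This leaves $\xi$ and its canonical gradient unchanged. Let $\mathcal P_d(s,\Lambda)$ contain the distributions with continuous $Y$ for which
$$
\int\{\mathbb P(V\le t\mid X=x)-\mathbb P(V\le t\mid X=x')\}^2dt\le\Lambda^2\|x-x'\|_\infty^{2s}.
$$
The distribution of $X$ on the cube is unrestricted.

**Corollary 4 (Second-order rates).** *Let $d/4<s\le1$. Uniformly over $P\in\mathcal P_d(s,\Lambda)$, the choice $K\asymp n^{(4s-d)/(4s+d)}$ gives*
$$
\mathcal E_n(\widehat\xi_K,P)=O\big(n^{-8s/(4s+d)}\big).
$$
*Without knowledge of $s$ or $\Lambda$,*
$$
\mathcal E_n(\widehat\xi_{\rm ad},P)=O\big\{(\log n/n^2)^{4s/(4s+d)}\big\}.
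$$

For a scalar predictor and Lipschitz conditional laws, the adaptive excess risk is $O\{n^{-8/5}(\log n)^{4/5}\}$. By comparison, the replication term in the variance of BRACE at $K=\lceil\log n\rceil$ has order $1/(n\log n)$.

## 4 Optimality of the second-order term

The rates in Corollary 4 cannot be improved even locally. Fix a strictly positive Lipschitz density $p_0$ on $[0,1]^d\times[0,1]$ and a radius $0<\varrho<\min p_0$. For $0<s\le1$, let $\mathcal H_s$ consist of the distributions with density $p_0+q$, where
$$
|q|\le\varrho,\qquad |q(x,y)-q(x',y)|\le\varrho\|x-x'\|_\infty^s .
$$
These densities are uniformly bounded away from zero. Hence $\mathcal H_1\subset\mathcal H_s\subset\mathcal P_d(s,\Lambda)$ for some finite $\Lambda$.

**Theorem 5 (Local lower bounds).** *Let $\widetilde\xi_n$ be any sequence of estimators, possibly randomised and not necessarily based on ranks.*

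*(i) There is a constant $c>0$, not depending on the estimators, such that for all large $n$,*
$$
\sup_{P\in\mathcal H_s}\mathcal E_n(\widetilde\xi_n,P)\ge c\,n^{-8s/(4s+d)}.
$$

*(ii) Let $s<1$. If $\sup_{P\in\mathcal H_1}\mathcal E_n(\widetilde\xi_n,P)=O(n^{-\gamma})$ for some $\gamma>8s/(4s+d)$, then for some $c>0$ and all large $n$,*
$$
\sup_{P\in\mathcal H_s}\mathcal E_n(\widetilde\xi_n,P)\ge c\,(\log n/n^2)^{4s/(4s+d)}.
$$

Thus $n^{-8s/(4s+d)}$ is the local minimax order of the excess risk for $d/4<s\le1$. For $d/4<s<1$, an estimator that gains any power of $n$ on the smoother class must pay the same logarithmic factor as $\widehat\xi_{\rm ad}$ on the rougher class.

## 5 Independence regime

The constants in Theorems 2 and 3 are universal, so their bounds remain valid as the distribution approaches independence. At independence, $\psi=0$, $b_K=0$ and $\nu=2/45$. Therefore
$$
n\operatorname{var}(\widehat\xi_K)=\tfrac25\kappa_K\{1+O(\sqrt{K/n})\},
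\qquad
\mathbb E\widehat\xi_{\rm ad}^{\,2}=O(\log^3n/n^2).
$$

To illustrate the transition, take the Farlie–Gumbel–Morgenstern family $G_u(t)=t+\vartheta(1-2u)t(1-t)$ with $\vartheta=\vartheta_n\downarrow0$. Formula (4) gives $\psi=\vartheta(1-2u)(1-6v^2+4v^3)+O(\vartheta^2)$, so $\sigma_{\rm eff}^2\sim17\vartheta^2/105$. Since $\omega(h)=O(\vartheta^2h^2)$, Theorem 3 yields
$$
\mathcal E_n(\widehat\xi_{\rm ad},P)=O\{\vartheta^{4/5}(\log n/n^2)^{4/5}+\log^3n/n^2\}.
$$
The ratio of the mean squared error to $\sigma_{\rm eff}^2/n$ thus tends to one whenever $n\vartheta^2/\log^3n\to\infty$. In this family, efficiency persists to within a logarithmic factor of the contiguous scale.

## 6 Discussion

Sliding the blocks gives an exact local formula for the effect of one observation. That formula turns the variance continuum into a finite-sample risk expansion and controls the covariance created by choosing the block size from the data.

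Our optimality statements concern rates in the range $d/4<s\le1$. We do not determine the second-order minimax constant, and we do not claim that the logarithm is necessary at $s=1$. The results are proved for sliding blocks and not for the disjoint-block statistic. Inequality (8) is proved for the smooth aggregate, while for $\widehat\xi_{\widehat K}$ we have only the remainder bound. The penalty constant 24 comes from conservative tail estimates and has not been calibrated numerically.

## Appendix A Decomposition and moment bounds

In Appendices A–C, the constants in $\lesssim$ and $O(\cdot)$ are universal. Let $\mathbb E_{\mathcal U}$ denote expectation given all $(S_i,U_i)$. Under this conditioning, the relabelled $V_i$ are independent with distribution functions $G_{U_i}$. Let $F_n$ be their empirical distribution function and $\psi_i=\psi(U_i,V_i)$. The function $\psi$ is universally bounded.

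A superscript $(i)$ means that a statistic is recomputed without observation $i$, with all normalising factors unchanged. Sums over all observations do not depend on the labelling. We return to the original iid labels whenever we use the independence of one observation from the others.

For a threshold $t$, usually suppressed, define the vectors
$$
I_i=1(V_i\le t),\qquad G_i=G_{U_i}(t),\qquad \varepsilon_i=I_i-G_i .
$$
Let $A$ be the symmetric matrix with $A_{i,i\pm a}=w_a$ and all other entries zero. Put $D=2\,\mathrm{Id}-A$. Then
$$
Q(x)=x^\top Dx,\qquad \|A\|_{\rm op}\le2,\qquad \|A\|_F^2\le4n/K,\qquad |Dx|^2\le4Q(x). \tag{A.1}
$$
Define
$$
\ell=\frac{Q(I)-2|\varepsilon|^2}{n}=B+L-W,
\qquad B=\frac{Q(G)}n,\quad L=\frac{2\varepsilon^\top DG}{n},\quad W=\frac{\varepsilon^\top A\varepsilon}{n}.
$$
Thus $|\ell|\le2$ and $0\le B\le1$. Write $\bar B,\bar L,\bar W$ for the integrals over $t$, so that $b_K=3\mathbb E\bar B$. The terms $L$ and $W$ are conditionally centred, and (A.1) gives
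$$
\mathbb E_{\mathcal U}L^2\le4B/n,\qquad \mathbb E_{\mathcal U}W^2\le1/(nK). \tag{A.2}
$$

Since $|R_i-R_j|=n\int(I_i-I_j)^2dF_n$, we have $\widehat\xi_K=\xi^\circ+T_K$, where
$$
\xi^\circ=1-\frac{6}{n(n+1)}\sum_{i,k}\varepsilon_i(V_k)^2,
\qquad T_K=-\tau\int\ell\,dF_n,\qquad \tau=\frac{3n}{n+1}.
$$
The term $\xi^\circ$ does not depend on $K$. The average of $6\varepsilon_i(V_k)^2$ over $i\ne k$ is a U-statistic with bounded kernel and mean $1-\xi$. By (4), its first-order Hoeffding projection is $-\mathbb P_n\psi$. Hence $e^\circ=\xi^\circ-\xi-\mathbb P_n\psi$ is the sum of a degenerate U-statistic with bounded kernel and $(n+1)^{-1}$ times an average of bounded iid variables. The degenerate part is orthogonal to $\mathbb P_n\psi$, so
$$
\mathbb E(e^\circ)^2+|\mathbb E(e^\circ\,\mathbb P_n\psi)|\lesssim n^{-2}. \tag{A.3}
$$

We next apply the deletion identity (3). Put
$$
\beta_i=\sum_aw_a\{(G_i-G_{i-a})^2+(G_i-G_{i+a})^2\}.
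$$
Then $\sum_i\beta_i=2nB$ and $n|B-B^{(i)}|\le\beta_i\le2$. The Efron–Stein inequality gives
$$
\operatorname{var}(\bar B)\le\sum_i\mathbb E(\bar B-\bar B^{(i)})^2\le4\,\mathbb E\bar B/n. \tag{A.4}
$$
With $q_i=\operatorname{Av}\{(G_i-I_{i-a})(G_i-I_{i+a'})\}$, the same identity gives
$$
\rho_i:=n(\ell-\ell^{(i)})=2\operatorname{Av}\{(I_i-I_{i-a})(I_i-I_{i+a'})\}-2\varepsilon_i^2
=2\varepsilon_i(DG-A\varepsilon)_i+2q_i. \tag{A.5}
$$
Here $|\rho_i|\le2$ and $|q_i|\le1$. Finally, with $T_K^{(i)}=-\tau n^{-1}\sum_{k\ne i}\ell^{(i)}(V_k)$,
$$
\delta_{K,i}:=n(T_K-T_K^{(i)})=-\tau\left\{\int\rho_i\,dF_n+\ell^{(i)}(V_i)\right\}. \tag{A.6}
$$

Put $\phi_i=\mathbb E_{\mathcal U}(\varepsilon_i\psi_i)$, and define the following functions of $t$:
$$
J=\frac1n\sum_i\rho_i\psi_i,\qquad
\Gamma=-\frac4n\sum_i\phi_i\varepsilon_i,\qquad
\Phi=|J-\Gamma|+\frac1n\sum_i\rho_i^2+|\ell| .
$$
All three are bounded, and $\Gamma$ does not depend on $K$.

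**Lemma 6 (Deletion moments).** *For every $t$,*
$$
|\mathbb E_{\mathcal U}J(t)|\lesssim B(t)+\bar B,
\qquad
\mathbb E_{\mathcal U}\Phi(t)\lesssim B(t)+\bar B+1/K .
$$

*Proof.* For $v'<v$, we have $0\le H(v)-H(v')\le2\mathbb E\{G_U(v)-G_U(v')\}=2(v-v')$. So $H$ is Lipschitz, and (4) shows that $\psi(u,v)$ differs by a function of $u$ from $\int1(v\le t')\{12G_u(t')-6H'(t')\}\,dt'$. Therefore
$$
\phi_i(t)=\int\Sigma_{U_i}(t,t')\{12G_{U_i}(t')-6H'(t')\}\,dt'.
$$
Since $\Sigma_u(t,t')=G_u(t\wedge t')\{1-G_u(t\vee t')\}$,
$$
|\Sigma_u(t,t')-\Sigma_{u'}(t,t')|\le|G_u(t)-G_{u'}(t)|+|G_u(t')-G_{u'}(t')|. \tag{A.7}
$$
It follows that $|\phi_i-\phi_j|\lesssim|G_i-G_j|+d_2(U_i,U_j)$, and hence $Q(\phi)/n\lesssim B+\bar B$.

Next write $g_{\pm a}=G_i-G_{i\pm a}$, so that $q_i=\operatorname{Av}\{(g_{-a}-\varepsilon_{i-a})(g_{a'}-\varepsilon_{i+a'})\}$. Expand the product.

- The conditional mean is $\operatorname{Av}(g_{-a}g_{a'})$, which is at most $\beta_i/2$ in absolute value.
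- In the linear part, the coefficient of $\varepsilon_{i+a'}$ is $-w_{a'}$ times the mean of $g_{-a}$ over $1\le a\le K-a'$, and symmetrically for $\varepsilon_{i-a}$. By Jensen's inequality and $w_a\le2/K$, this part has conditional variance $O(\beta_i/K)$.
- The bilinear part has conditional variance at most $1/\binom K2$.

Thus $\mathbb E_{\mathcal U}|q_i|\lesssim\beta_i+1/K$. Since $q_i$ does not involve $V_i$, we also have $|\mathbb E_{\mathcal U}(q_i\psi_i)|\lesssim\beta_i$.

Let $\chi_i=\varepsilon_i\psi_i-\phi_i$, which is a bounded and conditionally centred function of $V_i$. By (A.5),
$$
\frac{J-\Gamma}{2}=\frac{\phi^\top DG}n+\frac{\chi^\top DG}n+\frac{\varepsilon^\top D\phi}n-\frac{\chi^\top A\varepsilon}n+\frac1n\sum_iq_i\psi_i .
$$
The first term is bounded in absolute value by $\{Q(\phi)Q(G)\}^{1/2}/n\lesssim B+\bar B$. The next three are conditionally centred. By (A.1), their conditional variances are $O(B/n)$, $O\{(B+\bar B)/n\}$ and $O\{1/(nK)\}$, respectively. The last term has conditional mean $O(B)$ and conditional absolute mean $O(B+1/K)$.

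Since $\mathbb E_{\mathcal U}\Gamma=0$, the first assertion follows. Using $\sqrt{x/n}\le x+1/n$, we also obtain the required bound on $\mathbb E_{\mathcal U}|J-\Gamma|$. The other two parts of $\Phi$ are bounded by (A.2) and by
$$
\sum_i\mathbb E_{\mathcal U}\rho_i^2\lesssim|DG|^2+\|A\|_F^2+\sum_i\mathbb E_{\mathcal U}|q_i|\lesssim n(B+1/K). \qquad\square
$$

**Lemma 7 (Empirical thresholds).** *For $f\in\{B,L-W\}$, let $\Delta_f=\int f\,dF_n-\int f\,dt$. Then $|\mathbb E\Delta_f|\lesssim1/n$ and*
$$
\mathbb E\Delta_B^2\lesssim b_K/n+n^{-2},\qquad \mathbb E\Delta_{L-W}^2\lesssim n^{-2}.
$$

*Proof.* Since $L-W=\ell-B$, identity (3) shows that a first or second deletion changes $f$ by at most $4/n$, uniformly in $t$. Hence
$$
\Delta_f=\frac1n\sum_k\zeta_k+O(1/n),\qquad \zeta_k=f^{(k)}(V_k)-\int f^{(k)}dt .
$$
In the original labels, $\zeta_k$ has mean zero given the other observations. This proves the bound on the mean.

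Let $\zeta_1'$ and $\zeta_2'$ be defined in the same way, with both observations 1 and 2 deleted from $f$. Integrating over observation 2 gives $\mathbb E\zeta_1'\zeta_2=\mathbb E\zeta_1'\zeta_2'=0$, and integrating over observation 1 gives $\mathbb E\zeta_1\zeta_2'=0$. Thus
$$
\mathbb E\zeta_1\zeta_2=\mathbb E(\zeta_1-\zeta_1')(\zeta_2-\zeta_2')=O(n^{-2}).
$$
Also, $\mathbb E\zeta_1^2\lesssim\int\mathbb Ef^2dt+n^{-2}$. Therefore $\mathbb E\Delta_f^2\lesssim n^{-1}\int\mathbb Ef^2dt+n^{-2}$. The result follows from $B^2\le B$ and (A.2). $\square$

## Appendix B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Continuity of translation in $L_2$ gives $\omega(h)\to0$. The triangle inequality makes $\sqrt\omega$ subadditive, so $\omega(h)\le(1+nh/K)^2\omega(K/n)$.

The points $S_iU_i$ are iid uniform on the circle. For a given observation, the distance $Z_a$ to its $a$th successor is independent of its position, and $Z_a/2$ has the $\operatorname{Beta}(a,n-a)$ distribution. Thus $\mathbb EZ_a^2\le4K^2/n^2$ for $a<K$, and
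$$
b_K\le3\sum_aw_a\,\mathbb E\omega(Z_a)\le27\,\omega(K/n). \qquad\square
$$

*Proof of Theorem 2.* **Expansion.** The definitions give
$$
\widehat\xi_K-\xi=\mathbb P_n\psi+3\bar W-b_K+e_1+e_2, \tag{B.1}
$$
where
$$
e_1=-3(\bar B-\mathbb E\bar B+\bar L+\Delta_B),
\qquad
e_2=e^\circ-3\Delta_{L-W}+(3-\tau)\int\ell\,dF_n .
$$
By (A.2)–(A.4) and Lemma 7,
$$
\mathbb Ee_1^2\lesssim b_K/n+n^{-2},\qquad \mathbb Ee_2^2\lesssim n^{-2},\qquad |\mathbb E(e_1+e_2)|\lesssim n^{-1}. \tag{B.2}
$$
This proves the bias bound.

**The canonical term.** Distinct pairs contribute conditionally uncorrelated terms to $\bar W$. With inner products in $L_2([0,1]^2)$, polarisation and (A.7) give
$$
n\,\mathbb E_{\mathcal U}\bar W^2=\frac4n\sum_i\sum_aw_a^2\langle\Sigma_{U_i},\Sigma_{U_{i+a}}\rangle
=\frac{4\kappa_K}{n}\sum_i\|\Sigma_{U_i}\|^2+O(\bar B). \tag{B.3}
$$
Its expectation is $\kappa_K\nu+O(b_K)$. Conditionally, $\mathbb P_n\psi$ and $e_1$ are sums of functions of single responses, so both are orthogonal to $\bar W$. By Cauchy–Schwarz, $|\mathbb E(\bar We_2)|\lesssim n^{-1}(nK)^{-1/2}$.

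**Covariance with the linear term.** We have $\mathbb E\{(e_1+e_2)\mathbb P_n\psi\}=\mathbb E\{(e^\circ+T_K)\mathbb P_n\psi\}$, and (A.3) handles $e^\circ$. In the original labels, $T_K^{(i)}$ is independent of the centred variable $\psi_i$. Hence (A.6) yields
$$
n\,\mathbb E(T_K\,\mathbb P_n\psi)=\frac1n\mathbb E\sum_i\delta_{K,i}\psi_i
=-\tau\,\mathbb E\int J\,dF_n-\tau\,\mathbb E\{\ell^{(1)}(V_1)\psi_1\}.
$$
The function $\ell^{(1)}$ is independent of observation 1, and its mean $\mathbb EB^{(1)}(t)$ lies in $[0,\mathbb EB(t)+2/n]$. So the last expectation is $O(b_K+1/n)$.

For the other expectation, replace $V_k$ in the definition of the function $J(\cdot)$ by a conditionally independent copy. This changes $\rho_k\psi_k$ by $O(1)$ and $\rho_{k\pm a}$ by at most $2w_a$. It therefore changes $J$ by $O(1/n)$, uniformly in $t$. The modified function has the conditional law of $J$ and is conditionally independent of $V_k$. Evaluating it at $V_k$, averaging over $k$, and applying Lemmas 6 and 7 gives
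$$
\left|\mathbb E\int J\,dF_n\right|\lesssim\mathbb E\int B\,dF_n+\mathbb E\bar B+\frac1n\lesssim b_K+\frac1n .
$$

Taking the variance of (B.1) now proves (5). Adding the squared bias shows that the left side of (6) is $O(b_K/n+n^{-3/2}K^{-1/2})$. This implies (6), because
$$
\frac{b_K}n+\frac1{n\sqrt{nK}}=\sqrt{\frac Kn}\left(\frac{b_K}{\sqrt{nK}}+\frac1{nK}\right).
$$

**Limit distributions.** If $K/n\to0$, Proposition 1 and (B.2) give $\sqrt n(e_1+e_2)\to0$ in $L_2$. If also $K\to\infty$, then $\sqrt n\bar W\to0$ in $L_2$, and the ordinary central limit theorem applies.

For fixed $K$, the variable $n^{-1/2}\sum_i\mathbb E_{\mathcal U}\psi_i$ depends only on the predictors and is asymptotically normal with variance $\operatorname{var}\{\mathbb E(\psi\mid U)\}$. The rest of $\sqrt n(\mathbb P_n\psi+3\bar W)$ is
$$
n^{-1/2}\sum_i\Big\{\psi_i-\mathbb E_{\mathcal U}\psi_i+6\sum_aw_a\int\varepsilon_i\varepsilon_{i+a}\,dt\Big\}.
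$$
After discarding the last $K-1$ summands, this is conditionally a normalised sum of bounded, centred, $(K-1)$-dependent variables. By (B.3), its conditional variance converges in probability to $\mathbb E\operatorname{var}(\psi\mid U)+9\kappa_K\nu$. The central limit theorem for bounded arrays with a fixed dependence range makes its conditional characteristic function converge in probability to the corresponding Gaussian one. Combining the two parts completes the proof. $\square$

## Appendix C Proof of Theorem 3

All estimators involved are bounded by a universal constant, so we may assume that $n$ exceeds a universal threshold. We restore the subscript $K$ where needed and put
$$
r_K=\bar B_K+\lambda_K,\qquad r=\min_{K\in\mathcal K}r_K .
$$
These variables depend only on the signs and predictors. By the definition of $\mathcal K$ and (A.4),
$$
r\ge\min_K\lambda_K\ge\frac{(\log n)^{3/2}}n,
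\qquad
\mathbb Er^2\lesssim\min_{K\in\mathcal K}(b_K^2+\lambda_K^2). \tag{C.1}
$$

**Step 1: a likely event.** Divide $(0,1]$ into $N=\lfloor n/(40\log n)\rfloor$ equal right-closed cells, and let $G^{\rm av}=n^{-1}\sum_iG_{U_i}$. Let $\mathcal G$ be the event on which both of the following hold.

(a) Every cell has $F_n$-mass in $[1/(2N),2/N]$ and $G^{\rm av}$-mass at most $2/N$.

(b) At the right endpoint of every cell, and for every $K\in\mathcal K$,
$$
|L_K|\le B_K/2+12\log n/n,\qquad |W_K|\le7\lambda_K .
$$

Each mass in (a) is an average of iid $[0,1]$-valued variables with mean $1/N$. By the multiplicative Chernoff bounds, each inequality in (a) fails with probability at most $e^{-n/(8N)}\le n^{-5}$.

Conditionally, Hoeffding's inequality and (A.1) bound the probability of $|L|>x$ by $2\exp\{-nx^2/(8B)\}$. Since $(B/2+y)^2\ge2By$, each bound on $L_K$ fails with probability at most $2n^{-3}$.

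For $W$ we use the decoupling inequality (Vershynin, 2018, Theorem 6.1.1). It states that $\mathbb Ef(\varepsilon^\top A\varepsilon)\le\mathbb Ef(4\varepsilon^\top A\varepsilon')$ when $f$ is convex, $A$ has zero diagonal, $\varepsilon$ has independent centred coordinates, and $\varepsilon'$ is an independent copy. Hoeffding's lemma gives $\mathbb E_{\mathcal U}e^{x\varepsilon_i}\le e^{x^2/8}$. Applying it first to $\varepsilon$ and then to $\varepsilon'$ replaces them by $g/2$ and $g'/2$, where $g$ and $g'$ are independent standard Gaussian vectors. For $|\theta|\le1/3$, (A.1) therefore gives
$$
\mathbb E_{\mathcal U}e^{\theta nW}\le\mathbb Ee^{\theta g^\top Ag'}=\det(\mathrm{Id}-\theta^2A^2)^{-1/2}\le e^{4\theta^2n/K}.
$$
The values $\theta=\pm7K\lambda_K/8$ are allowed for large $n$, since $K\lambda_K\le(\log n)^{-1/2}$. By Markov's inequality, each bound on $W_K$ fails with probability at most $2n^{-49/16}$. As $N|\mathcal K|\le n$, we conclude that $\mathbb P(\mathcal G^c)\lesssim n^{-2}$.

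**Step 2: bounds on this event.** For $t<t'$, put $\mu_i=I_i(t')-I_i(t)+G_i(t')-G_i(t)$. Between these thresholds, $\varepsilon_i$ and $\phi_i$ change by $O(\mu_i)$, and $\rho_i$ changes by $O\{\mu_i+(A\mu)_i\}$. Hence each of $B_K$, $\ell_K$ and $\Phi_K$ changes by $O(n^{-1}\sum_i\mu_i)$.

On $\mathcal G$, these functions therefore oscillate by $O(1/N)$ within each cell. Summing over cells gives, for $f\in\{B_K,\Phi_K\}$,
$$
\frac12\int f\,dt-\frac{C\log n}n\le\int f\,dF_n\le2\int f\,dt+\frac{C\log n}n. \tag{C.2}
$$
The same oscillation bound extends (b) to all $t\in(0,1]$:
$$
|\ell_K(t)-B_K(t)|\le\tfrac12B_K(t)+7\lambda_K+C\log n/n .
$$
We have $2\le\tau\le3$, and $\log n/n=o(\lambda_K)$ uniformly in $K\in\mathcal K$. Integrating the last display and using (C.2) gives, on $\mathcal G$ and for large $n$,
$$
T_K\le-\bar B_K/2+22\lambda_K,\qquad |T_K|\le9\bar B_K+24\lambda_K\le24r_K .
$$
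Consequently,
$$
-48r_K\le T_K-24\lambda_K\le-r_K/2. \tag{C.3}
$$

**Step 3: the remainder.** Write $\widehat\xi_{\rm ad}=\xi^\circ+M$, where
$$
M=\frac1n\log\sum_Ke^{n(T_K-24\lambda_K)}.
$$
On $\mathcal G$, (C.3) gives $-48r\le M\le n^{-1}\log|\mathcal K|\le r$. It also gives $r_{\widehat K}\le96r$, and hence $|T_{\widehat K}|\lesssim r$. Both $M$ and $T_{\widehat K}$ are bounded on $\mathcal G^c$, so
$$
\mathbb EM^2+\mathbb ET_{\widehat K}^2\lesssim\mathbb Er^2. \tag{C.4}
$$
Together with (A.3) and (C.1), this proves the last assertion of the theorem.

**Step 4: the covariance.** Define the weights $p_K=\exp\{n(T_K-24\lambda_K-M)\}$, which sum to one. We expand the smooth maximum one observation at a time, a device used for invariance principles by Chatterjee (2005). The $\delta_{K,i}$ in (A.6) are uniformly bounded, so
$$
n(M-M^{(i)})=-\log\sum_Kp_Ke^{-\delta_{K,i}}
=\sum_Kp_K\delta_{K,i}+O\Big(\sum_Kp_K\delta_{K,i}^2\Big).
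$$
Independence gives $n\,\mathbb E(M\,\mathbb P_n\psi)=\mathbb E\sum_i(M-M^{(i)})\psi_i$. By (A.6), Jensen's inequality and $|\ell^{(i)}-\ell|\le2/n$,
$$
\left|\frac1n\sum_i\delta_{K,i}\psi_i+\tau\int\Gamma\,dF_n\right|+\frac1n\sum_i\delta_{K,i}^2
\lesssim\int\Phi_K\,dF_n+\frac1n .
$$
Since $\Gamma$ does not depend on $K$ and the weights sum to one,
$$
n|\mathbb E(M\,\mathbb P_n\psi)|\lesssim\left|\mathbb E\int\Gamma\,dF_n\right|+\mathbb E\sum_Kp_K\int\Phi_K\,dF_n+\frac1n. \tag{C.5}
$$
In $\int\Gamma\,dF_n=-4n^{-2}\sum_{i,k}\phi_i(V_k)\varepsilon_i(V_k)$, every summand with $i\ne k$ has mean zero. The first term on the right of (C.5) is therefore $O(1/n)$.

Let $\mathcal A=\{K\in\mathcal K:r_K\le100r\}$, a set determined by the signs and predictors. On $\mathcal G$, (C.3) and $M\ge-48r$ give $p_K\le e^{-2nr}\le n^{-2}$ for $K\notin\mathcal A$. For $K\in\mathcal A$, use $p_K\le1$, then (C.2), and then Lemma 6. The event $\mathcal G^c$ contributes $O(n^{-2})$. We obtain
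$$
n|\mathbb E(M\,\mathbb P_n\psi)|\lesssim\frac{\log^2n}{n}+\mathbb E\sum_{K\in\mathcal A}\Big(\bar B_K+\frac1K\Big).
$$
The set $\mathcal A$ has $O(\log n)$ elements. For each of them, $\bar B_K\lesssim r$ and $1/K=n\lambda_K^2/\log n\lesssim nr^2/\log n$. By (C.1), both $r\log n$ and $\log^2n/n$ are at most $nr^2$. Thus
$$
|\mathbb E(M\,\mathbb P_n\psi)|\lesssim\mathbb Er^2. \tag{C.6}
$$

Finally,
$$
\mathcal E_n(\widehat\xi_{\rm ad},P)=\mathbb E(M+e^\circ)^2+2\,\mathbb E\{(M+e^\circ)\,\mathbb P_n\psi\}.
$$
Inequality (8) follows from (A.3), (C.1), (C.4) and (C.6). $\square$

## Appendix D Proof of Corollary 4

We first show that $b_K\le C_d\Lambda^2(K/n)^{2s/d}$ on $\mathcal P_d(s,\Lambda)$. For $d=1$, this is Proposition 1.

For $d\ge2$, the Hilbert curve maps $[0,1]$ onto $[0,1]^d$ and is Hölder continuous with exponent $1/d$. Let $\iota(x)$ be the smallest preimage of $x$. This is a Borel injection satisfying $\|x-x'\|_\infty\le C_d|\iota(x)-\iota(x')|^{1/d}$.

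Ordering by $\iota(X)$ with random tie-breaking is the same as ordering by its randomised distributional transform $U$. This variable is uniform, determines $X$ almost surely, and is conditionally independent of $Y$ given $X$. Thus $Y$ has the same conditional law given $U$ as given $X$, and Theorems 2 and 3 apply to $(U,Y)$.

The total variation of $\iota(X_i)$ around the cycle is at most 2, so
$$
\frac1n\sum_i|\iota(X_i)-\iota(X_{i+a})|\le\frac{2a}n .
$$
Since $2s/d\le1$, Jensen's inequality gives the claimed bound on $b_K$.

The first assertion now follows from (6). For the second, take $K\asymp n(\log n/n^2)^{d/(4s+d)}$ in (8). The grid contains such a value for all large $n$. $\square$

## Appendix E Proof of Theorem 5

The proof combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with random-sign perturbations (Bickel and Ritov, 1988) and a constrained risk argument (Brown and Low, 1996). Constants may depend on $p_0,\varrho,s$ and $d$. Truncation to $[0,1]$ cannot increase any risk, so we assume that $\widetilde\xi=\widetilde\xi_n$ takes values in $[0,1]$.

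**Step 1: a least favourable curve.** For a positive Lipschitz function $p$ on $[0,1]^{d+1}$, let $f(x)$ and $g(y)$ be its margins. In this appendix, put $G_x(t)=\int_0^tp(x,y)\,dy/f(x)$. The functional
$$
\xi(p)=1-6\iint G_x(t)\{1-G_x(t)\}f(x)g(t)\,dx\,dt
$$
has derivative $\int\Psi_p\,q$ in a direction $q$, where direct differentiation gives
$$
\Psi_p(x,y)=-6\int\{1(y\le t)-G_x(t)\}^2g(t)\,dt-6\int G_{x'}(y)\{1-G_{x'}(y)\}f(x')\,dx'.
$$
Set $\psi_p=\Psi_p-\int\Psi_p\,p\big/\int p$. When $p$ is a density, this is (4) on the original scale.

The map $p\mapsto\psi_p$ is composed of integrations, products and divisions by positive functions. It is therefore locally Lipschitz near $p_0$ in the Banach algebra of Lipschitz functions. It is also Lipschitz in the supremum norm on any set of functions uniformly bounded above and away from zero.

By the Picard–Lindelöf theorem, the equation
$$
\partial_\theta p_\theta=p_\theta\,\psi_{p_\theta}
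$$
has a continuously differentiable solution through $p_0$ for $|\theta|\le\theta_0$, for some $\theta_0>0$. The right side integrates to zero, so each $p_\theta$ is a density. We take $\theta_0$ small enough that the supremum norm and Lipschitz constant of $p_\theta-p_0$ are both at most $\varrho/2$. Let $\pi(\theta)=\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$, a density that vanishes at $\pm\theta_0$ and has finite Fisher information.

**Step 2: perturbations.** Divide $[0,1]^d$ into $m^d$ equal cubes. For a function $\eta$ that is constant and equal to $\pm1$ on each cube, put
$$
q_\eta(x,y)=\alpha\,\eta(x)\cos(2\pi y)\prod_{k=1}^d\sin(2\pi mx_k),
\qquad \alpha=\frac{\varrho\,m^{-s}}{4\pi d}.
$$
This function vanishes on the boundaries of the cubes, and
$$
|q_\eta(x,y)-q_\eta(x',y)|\le\alpha\min(2,\,2\pi dm\|x-x'\|_\infty)\le\tfrac12\varrho\|x-x'\|_\infty^s .
$$
Hence $p_\theta\in\mathcal H_1$ and $p_\theta+q_\eta\in\mathcal H_s$.

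Both margins of $q_\eta$ vanish, so $\xi$ is exactly quadratic in this direction. With $f_\theta,g_\theta$ the margins of $p_\theta$,
$$
\xi(p_\theta+q_\eta)-\xi(p_\theta)-\int\psi_{p_\theta}q_\eta
=6\iint\Big\{\int_0^tq_\eta(x,y)\,dy\Big\}^2\frac{g_\theta(t)}{f_\theta(x)}\,dx\,dt\ge c\alpha^2. \tag{E.1}
$$

Let $\mathcal L_\theta$ be the likelihood ratio of the uniform mixture over $\eta$ of $(p_\theta+q_\eta)^{\otimes n}$ with respect to $p_\theta^{\otimes n}$. Let $c_j$ be the integral of $q_\eta^2/p_\theta$ over the $j$th cube times $[0,1]$. It does not depend on $\eta$ and is at most $C\alpha^2m^{-d}$. For independent uniform sign vectors $\eta,\eta'$,
$$
\mathbb E_{p_\theta}\mathcal L_\theta^2
=\mathbb E_{\eta,\eta'}\Big(1+\sum_j\eta_j\eta_j'c_j\Big)^n
\le\prod_j\cosh(nc_j)\le\exp(C_0n^2m^{-4s-d}). \tag{E.2}
$$

**Step 3: excess risk controls the remainder.** Define
$$
\mathcal R_p=\widetilde\xi-\xi(p)-\mathbb P_n\psi_p .
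$$
Fix $q$ equal to zero or to one of the $q_\eta$, and let $p=p_\theta+q$. The score of this path in $\theta$ is $\varphi=p_\theta\psi_{p_\theta}/p$. It is centred under $p$, and Step 1 gives $\|\varphi-\psi_p\|_\infty\le C\|q\|_\infty$.

Let $\mu(\theta)=\mathbb E_p\mathcal R_p=\mathbb E_p\widetilde\xi-\xi(p)$. We have
$$
\partial_\theta\mathbb E_p\widetilde\xi=n\,\mathbb E_p(\widetilde\xi\,\mathbb P_n\varphi),
\qquad
\partial_\theta\xi(p)=\mathbb E_p(\psi_p\varphi).
$$
Therefore $\mu'(\theta)=n\,\mathbb E_p(\mathcal R_p\,\mathbb P_n\varphi)$, and
$$
\mathcal E_n(\widetilde\xi,p)=\mathbb E_p\mathcal R_p^2+\frac2n\mu'(\theta)+2\,\mathbb E_p\{\mathcal R_p\,\mathbb P_n(\psi_p-\varphi)\}.
$$
The last term is at least $-\frac14\mathbb E_p\mathcal R_p^2-C\|q\|_\infty^2/n$. Integration by parts gives
$$
\frac2n\left|\int\mu'\pi\right|=\frac2n\left|\int\mu\pi'\right|
\le\frac14\int\mu^2\pi+\frac4{n^2}\int\frac{(\pi')^2}{\pi}.
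$$
Since $\mu^2\le\mathbb E_p\mathcal R_p^2$, we obtain
$$
\int\mathbb E_p\mathcal R_p^2\,\pi(\theta)\,d\theta
\le2\int\mathcal E_n(\widetilde\xi,p)\,\pi(\theta)\,d\theta+C\left(\frac1{n^2}+\frac{\|q\|_\infty^2}{n}\right). \tag{E.3}
$$

**Step 4: comparison.** Under $p_\theta+q_\eta$, the mean of $\mathcal R_{p_\theta}-\mathcal R_{p_\theta+q_\eta}$ equals the left side of (E.1). For $z\ge1$, take $m=\lceil(n^2/z)^{1/(4s+d)}\rceil$. Average this identity over $\eta$ and $\theta$, and apply Cauchy–Schwarz with (E.2). This gives
$$
c\alpha^2\le(e^{C_0z}M_0)^{1/2}+M_1^{1/2},
$$
where $M_0$ is the left side of (E.3) for $q=0$, and $M_1$ is its average over $q=q_\eta$.

Write $E_s=\sup_{P\in\mathcal H_s}\mathcal E_n(\widetilde\xi,P)$. Squaring and applying (E.3) yields
$$
c'\alpha^4\le e^{C_0z}(2E_1+Cn^{-2})+2E_s+C(n^{-2}+\alpha^2/n). \tag{E.4}
$$
For $z=O(\log n)$, we have $\alpha^4\asymp(z/n^2)^{4s/(4s+d)}$ and $n^{-2}+\alpha^2/n=o(\alpha^4)$.

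For (i), take $z=1$ in (E.4) and use $E_1\le E_s$.

For (ii), take $z=z_0\log n$, where
$$
0<C_0z_0<\min(\gamma,2)-\frac{8s}{4s+d}.
$$
The first term on the right of (E.4) is then $o(\alpha^4)$. Hence $E_s\ge c'\alpha^4/4$ for all large $n$, which is the stated bound. $\square$
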